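# Threshold voltage optimization for circuits of bounded fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the leakage power of a circuit can be minimized by assigning threshold voltages if every gate has a bounded number of inputs. Let $k$ be the logic depth. Without a bound on the fan-in, the best possible approximation ratio is linear in $k$ under the unique games conjecture.

For constant fan-in we give a randomized algorithm that meets all deadlines and has expected ratio $O(k(\log\log k)^3/\log k)$. It assumes additive integer delays, where a change of threshold voltage alters a delay by at most $W\le 2^{k^{1/5}}$. Its running time is polynomial in the input size and $W$. Under the unique games conjecture, some ratio $\Omega(k/\log k)$ is NP-hard to achieve, even for fan-in two and $W\le k$. In this model the best ratio is therefore $k/\log k$, up to a power of $\log\log k$.

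**Additional Key Words and Phrases:** $V_t$ optimization; time-cost tradeoff; fan-in; semidefinite programming

## 1 INTRODUCTION

Lowering the threshold voltage ($V_t$) of a gate makes it faster and increases its leakage. The $V_t$ optimization problem asks for the cheapest choice of levels that meets all timing constraints. Daboul, Held, Vygen, and Wittke [7] adapted the primal-dual method of Bar-Yehuda and Even [2] to this problem. They obtained a $k$-approximation, where $k$ is the maximum number of gates on a path.

The problem contains the discrete time-cost tradeoff problem. For the latter, Skutella [18] gave an $l$-approximation if all durations lie in $\{0,\dots,l\}$. Daboul, Held, and Vygen [6] achieved the ratio $k/2$ by rounding a covering LP, building on work of Lovász and of Aharoni, Holzman, and Krivelevich [1]. Under the unique games conjecture [12], Svensson [19] excluded constant ratios, and [6] excluded ratios below $(k+2)/4$. A proof of the conjecture has recently been announced [15].

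These lower bounds place no restriction on the number of inputs of a gate, whereas the cells of a library have only a few input pins. Replacing a wide gate by a tree increases the depth, which is the very parameter in the guarantee. Blocki, Lee, and Zhou [3] extended Svensson's theorem on vertex deletion to constant in-degree, but the depth of their instances is polynomial in their size.

For maximum cut, a degree bound is known to improve the ratio by a small constant [4, 9]. We ask whether for $V_t$ optimization it changes the *order of growth* in $k$.

## 2 OUR CONTRIBUTION

We show that it does, and that the gain is essentially one logarithm. Let $\Delta$ bound the fan-in, and let $W$ bound the amount by which a change of level can alter a delay. Delays are additive along paths.

- For integer delays and $W\le 2^{k^{1/5}}$, we obtain the expected ratio $O\big(k(\log\log k)^2(\log\Delta+\log\log k)/\log k\big)$ in time polynomial in the input size and $W$. No deadline is relaxed (Theorem 1).
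- Under the unique games conjecture, a ratio of $ck/\log k$ is NP-hard to achieve for some $c>0$. This holds for fan-in and fan-out two, two $V_t$ levels, and $W\le k$ (Theorem 9).
- For arbitrary rational delays we obtain the ratio of Theorem 1 in polynomial time if deadlines may be exceeded by $W/k^{10}$ (Corollary 12).

We know of no published guarantee that is sublinear in $k$ for fan-in two once delays of order $k$ are allowed. The covering LP behind [6, 7] cannot provide one (Section 4.1).

Our algorithm rounds a semidefinite relaxation. It uses thresholds that depend on the layer as in [1, 6], phases of complex Gaussians as in [10], tensor powers as in [5], and random shifts that leave few near-winners as in [14]. Its main new ingredient is a Gaussian process whose phase follows the arrival times almost monotonically along a path. Averaging over logarithmically many scales is familiar from Valiant's depth reduction [20] and from the hardness of maximum acyclic subgraph [11].

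Section 3 defines the problem and the relaxation. Section 4 presents the algorithm, its analysis, and the lower bound. Section 5 treats variants, and Section 6 concludes.

## 3 PRELIMINARIES

We are given an acyclic timing graph $G=(V,E)$ with sources $V_{\rm in}$ and sinks $V_{\rm out}$. The vertices outside $V_{\rm in}$ are the gates. Every gate has at most $\Delta\ge2$ entering edges. Let $\ell(v)\le k$ be the maximum number of gates on a path ending in $v$.

An assignment $\varphi$ gives each gate a level in $\{1,\dots,z\}$. If $v$ has level $i$, it consumes $\mathrm{power}(v,i)\ge0$, and each edge $e$ entering $v$ has delay $d(e,i)\in\mathbb Z_{\ge0}$. Power is nonincreasing in $i$, and delay is nondecreasing. Delays may depend on the input pin and include wire delays. Let $W\ge1$ be an integer with $d(e,z)-d(e,1)\le W$ for all $e$.

We write $d_\varphi(P)$ for the total delay of a path $P$. The assignment is *feasible* if $d_\varphi(P)\le T_o$ for every path $P$ from an input to an output $o$, where the deadlines $T_o$ are given. We assume that the all-fast assignment is feasible. The constraint of [7] on the total negative slack arises when $T_o$ is the maximum of the cycle time and the all-fast arrival time at $o$. We minimize

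$$\mathrm{cost}(\varphi)=\sum_v\big(\mathrm{power}(v,\varphi(v))-\mathrm{power}(v,z)\big).$$

Any approximation ratio for the cost also holds for the total power.

**The relaxation.** Let $\alpha_v$ be the all-fast arrival time at $v$. A label of $v$ consists of a level $I_v$ and an integer $a_v\in[\alpha_v,\alpha_v+kW]$. We require $a_v=0$ at inputs and $a_v\le T_v$ at outputs.

For every set of at most three vertices, the relaxation has a probability distribution on their labels. It is supported on labelings with $a_v\ge a_u+d(e,I_v)$ for all edges $e=(u,v)$ inside the set. These distributions must agree on intersections. Moreover, the matrix with entries $\Pr[a_u=s,\ a_v=t]$, indexed by $(u,s)$ and $(v,t)$, must be positive semidefinite. With $x_{v,i}=\Pr[I_v<i]$, we minimize

$$\sum_v\sum_{i=2}^z\big(\mathrm{power}(v,i-1)-\mathrm{power}(v,i)\big)\,x_{v,i}.\tag{1}$$

Every feasible assignment, together with its arrival times, is a solution. So the value is at most the optimum cost OPT. The program has size polynomial in the input size and $W$. As is customary, we ignore rounding errors in solving it and in sampling Gaussians.

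In Sections 3 to 4.2, $\Pr$ and $\mathbb E$ refer to these local distributions, and "Prob" refers to the random choices of the algorithm. For every assignment $\varphi$ and every $u$-$v$-path $P$,

$$\Pr[a_v<a_u+d_\varphi(P)]\le\sum_{w\in V(P)\setminus\{u\}}x_{w,\varphi(w)}.\tag{2}$$

This follows by induction on $P$, using a union bound in the distribution on $u$ and the last two vertices of $P$.

We will use the logistic function $\sigma(y)=1/(1+e^{-y})$. It satisfies $|\sigma''|\le\sigma'$, and hence

$$\sigma'(y+h)\le e^{|h|}\sigma'(y),\qquad|\sigma'(y)-\sigma'(y')|\le|\sigma(y)-\sigma(y')|.\tag{3}$$

## 4 THE ROUNDING ALGORITHM

We begin with the idea. A natural rounding schedules each vertex at a quantile of $a_v$. Giving a gate level $i$ can shift the quantile needed by $x_{v,i}$. This is harmless unless the shift crosses a possible value of $a_v$. We therefore restrict each vertex to a random grid of times that is so coarse that crossings are rare. The grids must fit together along paths. We derive their offsets from correlated Gaussians, and the fan-in bound lets us control the errors for all ancestors of a gate at once.

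**Parameters.** Let $C_0\ge1$ be the absolute constant of Lemma 2, and let $0<c_0\le1$ be a sufficiently small absolute constant. Constants hidden in $O(\cdot)$ within the lemmas do not depend on $c_0$. Put

$$n_0=\lfloor\tfrac18\log_2k\rfloor,\quad\varepsilon=\frac{\ln n_0}{n_0},\quad\lambda=\ln(\Delta\ln k),\quad\eta=\frac{c_0}{\varepsilon\lambda k},\quad N=\lceil3\ln\ln k\rceil,$$

$$\gamma=k^{-1/4},\quad\kappa=\frac\eta\gamma,\quad\zeta=21C_0\eta,\quad\tau=\frac1{32C_0\gamma k},\quad b=30\ln k.$$

The ratio will be $O(N/\eta)$. If $k$ is below a suitable constant or $\eta<1/k$, the algorithm of [7] already achieves this. So we assume that $k$ is large and $\eta\ge1/k$. Note that $\eta\le(\ln k)/k$ and $\kappa\le k^{-3/4}\ln k$.

**Smoothed quantiles.** Let $L_j=(1+1/b)^{j-1}/(2b)$ for $j=1,\dots,J$, where $J$ is minimal with $L_J\ge kW$. We call $j$ a *scale*. Since $W\le2^{k^{1/5}}$, we have $J+1\le1/(8\gamma)$. Choose $U_0,\dots,U_J$ independently and uniformly in $[0,1]$, and set

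$$p_v^j=\frac14+\frac{\ell(v)}{4k}+(2j+U_j)\gamma\ \in\ [\tfrac14,\tfrac34].$$

Then $\gamma\le p_v^{j+1}-p_v^j\le3\gamma$. Define

$$F_v^0(t)=\Pr[a_v<t],\qquad F_v^j(t)=\mathbb E\,\sigma\Big(b+\frac{t-a_v}{L_j}\Big)\quad(j\ge1).$$

For $|\theta|\le\zeta$ let

$$Q_v^j(\theta)=\max\{t:F_v^j(t)\le p_v^j+\theta\},\qquad Q_v(\theta)=\max_{0\le j\le J}Q_v^j(\theta).$$

The number $Q_v^0(\theta)$ is an integer. A scale $j\ge1$ is *active* at $v$ if $Q_v^j(\zeta)\ge Q_v(-\zeta)$.

**Gaussians and grids.** For $n\in\mathbb Z$ let $h_n=2^n/\sqrt k$ and $w_n=e^{-\varepsilon|n|}/Z$, where $Z$ is chosen such that $\sum_{|n|\le n_0}w_n=1$. For $|n|\le n_0$ we have $k^{-5/8}\le h_n\le k^{-3/8}$.

Fix $j\ge1$. Write $t_v^j=Q_v^j(0)$, $Y_v=b+(t_v^j-a_v)/L_j$, and $\mu_v=\mathbb E\sigma'(Y_v)$. Define

$$R_n(v,u)=\mathbb E\bigg[\sqrt{\frac{\sigma'(Y_u)\sigma'(Y_v)}{\mu_u\mu_v}}\;e^{\mathrm i(Y_u-Y_v)/h_n}\bigg],$$

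$$K^j(v,u)=\exp\bigg(\frac1\kappa\sum_{|n|\le n_0}w_nh_n\big(R_n(v,u)-1\big)\bigg).\tag{4}$$

By the semidefinite constraint, each $R_n$ is Hermitian positive semidefinite with unit diagonal. By the Schur product theorem, so is $K^j$.

For $\nu=1,\dots,N$, independently sample a circularly symmetric complex Gaussian vector $g^{j,\nu}$ with covariance matrix $K^j$. It determines the grids

$$\Gamma_v^{j,\nu}=\big\{t_v^j+L_j(\tau\ell(v)+\kappa\theta):\ \theta\in\mathbb R,\ e^{\mathrm i\theta}=g_v^{j,\nu}/|g_v^{j,\nu}|\big\}.$$

For $0<x\le\eta$, a gate $v$ is *$x$-safe* if S0 holds and S1–S3 hold for every scale $j$ that is active at $v$.

- **S0** $Q_v^0(x)\le\max\{Q_v^0(0),Q_v(-\zeta)\}$.
- **S1** $|g_v^{j,\nu}|\ge1$ for some $\nu$.
- **S2** No grid $\Gamma_v^{j,\nu}$ meets the interval $(t_v^j,Q_v^j(x)]$.
- **S3** For every $\nu$ and every proper ancestor $u$ of $v$,
$$\big|g_v^{j,\nu}-e^{\mathrm i\arg K^j(v,u)}g_u^{j,\nu}\big|^2\le4\lambda\,(\ell(v)-\ell(u))\,\big(1-|K^j(v,u)|\big).$$

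```
1  solve the relaxation
2  sample U_0, ..., U_J, and then the Gaussian vectors
3  for every gate v do
4      φ(v) ← the largest i such that x_{v,i} ≤ 1/(8k),
               or x_{v,i} ≤ η and v is x_{v,i}-safe
5  return φ
```
**Algorithm 1:** Rounding for bounded fan-in. Line 4 is well defined because $x_{v,1}=0$.

### 4.1 Example

The guarantees in [6, 7] compare a solution with the covering LP. For two levels, this LP has one constraint for each set of gates of which at least one must be fast.

Consider a chain of $k$ gates, $k$ even, with delays 1 or 2, unit acceleration costs, and deadline $3k/2$. The optimum cost is $k/2$. A set must contain a fast gate only if it has more than $k/2$ elements. Hence the value $2/k$ on every gate is a fractional cover of cost 2. This LP cannot certify a ratio below $k/4$, even for fan-in one.

### 4.2 Algorithm Analysis

**Theorem 1.** *Consider instances with depth at most $k$, where $k\ge16$, fan-in at most $\Delta$, and integer delays with $W\le2^{k^{1/5}}$. There is a randomized algorithm, polynomial in the input size and $W$, that always returns a feasible assignment and has expected cost*

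$$O\Big(\frac{k\,(\log\log k)^2\,(\log\Delta+\log\log k)}{\log k}\Big)\cdot\mathrm{OPT}.$$

We first bound the cost and then prove feasibility. From the definitions,

$$\Pr[a_v\le t]\le F_v^j(t)+k^{-10}\quad(j\ge1),\qquad F_v^1(t)\le\Pr[a_v\le t]+k^{-10}\quad(t\in\mathbb Z).\tag{5}$$

The first inequality holds for any positive width in place of $L_j$. Furthermore, $t\ge Q_v(-\zeta)$ implies

$$\Pr[a_v\le t]\ge p_v^0-\zeta\quad\text{and}\quad F_v^j(t)\ge p_v^j-\zeta\quad(j\ge1).\tag{6}$$

**Lemma 2.** *There is an absolute constant $C_0$ such that, if $j$ is active at $v$, then $\gamma/C_0\le L_j\,(F_v^j)'(t)\le C_0\gamma$ for all $t\in[Q_v^j(-\zeta),Q_v^j(\zeta)]$.*

*Proof.* About $\zeta$ we use only $\zeta=o(\gamma)$, so the definition of $\zeta$ is not circular. Let $t=Q_v^j(\zeta)$, $y=b+(t-a_v)/L_j$, and $\mu=\mathbb E\sigma'(y)=L_j(F_v^j)'(t)$.

Let $F^-$ and $F^+$ arise from $F_v^j(t)$ by dividing and multiplying the width $L_j$ by $1+1/b$. This changes $y$ by $-(b-y)/b$ and by $(b-y)/(b+1)$, respectively.

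If $|y|\le b/2$, both changes have absolute value in $[1/3,3/2]$, so $\sigma(y)$ changes by $\Theta(\sigma'(y))$. If $|y|>b/2$, the old and new arguments have the same sign and absolute value at least $b/3$. Then both $\sigma'(y)$ and the change of $\sigma(y)$ are at most $k^{-10}$. Thus $F_v^j(t)-F^-$ and $F^+-F_v^j(t)$ are both $\Theta(\mu)+O(k^{-10})$.

We have $F_v^j(t)=p_v^j+\zeta$. By (6), and by (5) if $j=1$, we have $F^-\ge p_v^{j-1}-\zeta-k^{-10}$. Hence $\mu=O(\gamma)$.

This excludes $j=J$. In that case $y$ would range over an interval of length at most 1, with $\mathbb E\sigma(y)\in[1/5,4/5]$, which gives $\mu=\Omega(1)$. So (6) also yields $F^+\ge p_v^{j+1}-\zeta$, and $\mu=\Omega(\gamma)$.

By (3), the derivative of $F_v^j$ is $\Theta(\gamma/L_j)$ on all of $[t-L_j,t]$. Since $\zeta=o(\gamma)$, this interval contains $Q_v^j(-\zeta)$. □

**Lemma 3.** *For $1/(8k)<x\le\eta$, a gate $v$ fails to be $x$-safe with probability $O(Nx/\eta)$.*

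*Proof.* Suppose S0 fails, and let $t=Q_v^0(x)$. Then $p_v^0<\Pr[a_v<t]\le p_v^0+x$. By (5) and (6), $\Pr[a_v\le t]\ge p_v^1-\zeta-k^{-10}$, so $\Pr[a_v=t]\ge\gamma/2$. At most $2/\gamma$ integers carry this much mass. For each of them, the condition on $p_v^0$ holds with probability at most $x/\gamma$. So S0 fails with probability at most $2x/\gamma^2\le x/\eta$.

Next we count active scales. Fix $j\ge1$ and all $U_{j'}$ with $j'\ne j$, and let $t=\max_{j'\ne j}Q_v^{j'}(-\zeta)$. Scale $j$ is active if and only if $p_v^j+\zeta\ge F_v^j(t)$. It is the unique maximizer in $Q_v(-\zeta)$ if and only if $p_v^j-\zeta>F_v^j(t)$. The two probabilities differ by at most $2\zeta/\gamma$. So the expected number of active scales is at most $1+2J\zeta/\gamma\le2$.

Now fix $U_0,\dots,U_J$ and an active scale $j$.

- S1 fails with probability $(1-1/e)^N\le1/\ln k$.
- By Lemma 2, the interval in S2 has length at most $C_0xL_j/\gamma$. Each grid has spacing $2\pi\kappa L_j$ and a uniform offset. So S2 fails with probability $O(Nx/\eta)$.
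- The left side of S3 is exponentially distributed with mean $2(1-|K^j(v,u)|)$, or is zero. At most $2\Delta^r$ ancestors have $\ell(v)-\ell(u)=r$. So S3 fails with probability at most $N\sum_{r\ge1}2\Delta^re^{-2\lambda r}=O(1/\ln k)$.

The lemma follows because $x/\eta\ge1/(8\ln k)$. □

This was the only use of the fan-in bound. To prove feasibility, we assign a time $\Phi_v$ to every vertex. Let $f_v^{j,\nu}$ be the largest point of $\Gamma_v^{j,\nu}$ that is at most $t_v^j$, and put

$$\Phi_v^{j,\nu}=f_v^{j,\nu}-14\kappa L_j\max\{0,1-|g_v^{j,\nu}|\},\qquad\Phi_v=\max\Big\{Q_v^0(0),\ \max_{j\ge1,\,\nu}\Phi_v^{j,\nu}\Big\}.$$

The penalty keeps us away from Gaussians near zero, whose phase is unstable.

**Lemma 4.** $Q_v(-\zeta)\le\Phi_v\le Q_v(0)$.

*Proof.* We have $t_v^j-21\kappa L_j\le\Phi_v^{j,\nu}\le t_v^j$, which gives the upper bound. Let $j$ attain $Q_v(-\zeta)$. If $j=0$, the lower bound is clear. Otherwise $j$ is active, and Lemma 2 gives $t_v^j-Q_v^j(-\zeta)\ge\zeta L_j/(C_0\gamma)=21\kappa L_j$. □

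The next lemma is the source of the logarithmic gain. Define

$$\psi(D)=\sum_{|n|\le n_0}w_nh_n\big(e^{\mathrm iD/h_n}-1\big).$$

The imaginary part describes how far a slack of $D$ moves a grid, and the real part describes the noise that it adds.

**Lemma 5.** *There is an absolute constant $C_1$ such that for all $D\ge0$,*

$$0\le-\operatorname{Re}\psi(D)\le C_1\varepsilon\big(\min\{\operatorname{Im}\psi(D),\,D-\operatorname{Im}\psi(D)\}+2\varepsilon D\big).$$

*Proof.* The first inequality and the case $D=0$ are clear. Choose $m\in\mathbb Z$ with $h_m\le D<h_{m+1}$. Let $\omega$ be the sum of the $w_n$ with $n>m$ and $|n|\le n_0$, and let $\omega'=\min\{\omega,1-\omega\}$.

The number $h_n(e^{\mathrm iD/h_n}-1)$ lies within distance $2^{1-|n-m|}D$ of $\mathrm iD$ if $n>m$, and within the same distance of $0$ if $n\le m$. Since $w_n\le e^{\varepsilon|n-m|}w_m$, we get $|\psi(D)-\mathrm i\omega D|=O(w_mD)$.

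Since also $w_n\ge e^{-\varepsilon|n-m|}w_m$, both $\sum_{n>m}w_n$ and $\sum_{n\le m}w_n$ are at least $w_m/(2\varepsilon)$. Moreover $Z\ge1/\varepsilon$, so $\sum_{|n|>n_0}w_n\le2e^{-\varepsilon n_0}\le2\varepsilon$. Hence $w_m\le2\varepsilon(\omega'+2\varepsilon)$, and

$$|\psi(D)-\mathrm i\omega D|\le O(\varepsilon)\,(\omega'+2\varepsilon)D.$$

This bounds $-\operatorname{Re}\psi(D)$. For large $k$ the factor $O(\varepsilon)$ is at most $1/2$, so the parenthesis in the lemma is at least $(\omega'+2\varepsilon)D/2$. □

**Lemma 6.** *Fix a scale $j\ge1$, and measure time in units of $L_j$. For vertices $u,v$ and a number $c$, let*

$$D=a_v-a_u-c,\qquad\beta=t_v^j-t_u^j-c,\qquad s=\mathbb E\big[(\sigma(Y_u)-\sigma(Y_u-D))\,1_{D\ge0}\big].$$

*Suppose that $j$ is active at $u$ and $v$, that $s+\Pr[D<0]=O(\eta)$, and that $|\beta|=O(\kappa)$. Then there are real numbers $A,B,S$ with*

$$K^j(v,u)=\exp\Big(\frac{-B+\mathrm i(A-\beta)}\kappa+O(k^{-1/10})\Big),$$

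$$0\le S\le(1+k^{-1/4})\,s/\mu_u,\qquad0\le B\le C_1\varepsilon\big(\min\{A,S-A\}+2\varepsilon S\big).$$

*Proof.* By Lemma 2, $\mu_u$ and $\mu_v$ are $\Theta(\gamma)$. Since $Y_v=Y_u-D+\beta$, (3) gives

$$\mathbb E|\sigma'(Y_u)-\sigma'(Y_v)|\le s+\Pr[D<0]+(e^{|\beta|}-1)\mu_v=O(\eta).$$

In particular,

$$\mu_v=(1+O(\kappa))\mu_u.\tag{7}$$

Let $\mathbb E_0$ be the expectation with respect to the density $\sigma'(Y_u)/\mu_u$. Using $|\sqrt{yy'}-y|\le|y-y'|$ for $y,y'\ge0$, we obtain $R_n(v,u)=\mathbb E_0e^{\mathrm i(D-\beta)/h_n}+O(\kappa)$.

For $D\ge0$, (3) gives $\sigma(Y_u)-\sigma(Y_u-D)\ge\sigma'(Y_u)(1-e^{-D})$. Since $1-e^{-D}\ge D/(1+D)$,

$$\mathbb E_0\Big[\frac D{1+D}1_{D\ge0}\Big]\le\frac s{\mu_u}=O(\kappa).$$

Let $\chi$ be the indicator of $0\le D\le k^{-1/4}$. Then $S:=\mathbb E_0[\chi D]$ obeys the claimed bound. As $\mathbb E_0 1_{D<0}=O(\kappa)$, we also get $\mathbb E_0[1-\chi]=O(\kappa k^{1/4})$.

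Both $\mathbb E_0[\chi(e^{\mathrm iD/h_n}-1)]$ and $\beta/h_n$ are $O(\kappa/h_n)$. Expanding $e^{-\mathrm i\beta/h_n}$ therefore gives

$$R_n(v,u)-1=\mathbb E_0\big[\chi(e^{\mathrm iD/h_n}-1)\big]-\frac{\mathrm i\beta}{h_n}+O\Big(\frac{\kappa^2}{h_n^2}+\kappa k^{1/4}\Big).$$

Insert this into (4), and define $-B+\mathrm iA=\mathbb E_0[\chi\psi(D)]$. The total error is $O(\kappa k^{5/8}+k^{-3/8}k^{1/4})=O(k^{-1/10})$. The bound on $B$ follows from Lemma 5 and the concavity of the minimum. □

Let $\varphi$ be the output of Algorithm 1. Call a gate $v$ a *checkpoint* if $x_{v,\varphi(v)}>1/(8k)$. Every checkpoint is $x_{v,\varphi(v)}$-safe.

**Lemma 7.** *Let $P$ be a path from a checkpoint $u$ to another checkpoint $v$, with no checkpoint in its interior. Then $\Phi_v\ge\Phi_u+d_\varphi(P)$.*

*Proof.* Write $c=d_\varphi(P)$, $x=x_{v,\varphi(v)}\le\eta$, $r=\ell(v)-\ell(u)\ge1$, and $D=a_v-a_u-c$. By (2) and the definition of $p_v^j$,

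$$\Pr[D<0]\le x+\frac r{8k},\qquad p_v^j=p_u^j+\frac r{4k}.\tag{8}$$

By Lemma 4 we may assume $\Phi_u+c>Q_v(-\zeta)$.

If $\Phi_u=Q_u^0(0)$, then (8) gives $F_v^0(\Phi_u+c)\le p_v^0+x$. Hence $\Phi_u+c\le Q_v^0(x)\le\Phi_v$ by S0 and Lemma 4.

Otherwise $\Phi_u=\Phi_u^{j,\nu}$ for some $j\ge1$ and $\nu$. We measure time in units of $L_j$ and drop the superscripts of $t,p,F,f,g,K$, and $\Gamma$. Since $t_u\ge\Phi_u\ge Q_u(-\zeta)$, scale $j$ is active at $u$. By S1, some $\Phi_u^{j,\nu'}$ exceeds $t_u-2\pi\kappa$. So the penalty in $\Phi_u^{j,\nu}$ is below $7\kappa$, which means $|g_u|\ge1/2$.

*Step 1: Lemma 6 applies.* With $s$ and $\beta$ as in that lemma, (8) gives

$$F_v(t_u+c)=\mathbb E\sigma(Y_u-D)\le p_u-s+\Pr[D<0]\le p_v+x-s-\frac r{8k}.\tag{9}$$

On the other hand, $t_u+c>Q_v(-\zeta)$, so the left side is at least $p_v-\zeta$. Therefore $s+r/(8k)=O(\eta)$. It follows that $\Pr[D<0]=O(\eta)$ and $\tau r=O(\kappa)$.

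By (9) we also have $Q_v(-\zeta)<t_u+c\le Q_v^j(\zeta)$. So $j$ is active at $v$, and Lemma 2 gives $|\beta|=O(\kappa)$. Let $A,B,S$ be the numbers from Lemma 6, and note that $S=O(\kappa)$.

*Step 2: the grid moves forward, but not too far.* Let $\xi=\kappa\,|g_v-e^{\mathrm i\arg K(v,u)}g_u|$ and $M=\min\{A,S-A\}+2\varepsilon S\ge0$. By S3 and Lemma 6,

$$\xi^2\le4\lambda r\big(C_1\varepsilon\kappa M+O(\kappa^2k^{-1/10})\big).$$

The inequality of arithmetic and geometric means and $k^{-1/20}\le\varepsilon$ give $21\xi\le M+O(\lambda\varepsilon\kappa r)$.

Since $|g_u|\ge1/2$, the angle between $g_v$ and $e^{\mathrm i\arg K(v,u)}g_u$ is at most $2\pi\xi/\kappa$. In the definition of the grids, the term $-\beta$ in $\kappa\arg K(v,u)$ cancels against $t_v=t_u+c+\beta$. Hence $\Gamma_v$ contains a point $f_u+c+\delta$ with

$$|\delta-\tau r-A|\le2\pi\xi+O(\kappa k^{-1/10}).$$

We have $\lambda\varepsilon\kappa=c_0/(\gamma k)=32C_0c_0\tau$. So, for $c_0$ small enough,

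$$|\delta-\tau r-A|+14\xi\le\min\{A,S-A\}+O(\lambda\varepsilon\kappa r)\le\min\{A,S-A\}+\tau r.$$

This implies

$$14\xi\le\delta\le S+2\tau r.\tag{10}$$

*Step 3: the new grid point is at most $t_v$.* The interval $[t_u+c,\,t_u+c+\delta]$ lies within distance $O(\kappa)$ of $t_v$. By (3) and (7), the derivative of $F_v$ on it is $(1+O(\kappa))\mu_u$. By (10) and Lemmas 2 and 6, $F_v$ increases on this interval by at most

$$(1+O(\kappa))\,\mu_u(S+2\tau r)\le s+\frac r{16k}+O(\eta k^{-1/4})\le s+\frac r{8k}.$$

With (9) and $f_u\le t_u$, we get $f_u+c+\delta\le Q_v^j(x)$. By S2, this grid point is in fact at most $t_v$. Hence $f_v\ge f_u+c+\delta$.

Finally, $|g_v|\ge|g_u|-\xi/\kappa$, so the penalty at $v$ exceeds that at $u$ by at most $14\xi\le\delta$. Thus $\Phi_v\ge\Phi_v^{j,\nu}\ge\Phi_u+c$. □

**Lemma 8.** *The output of Algorithm 1 is feasible.*

*Proof.* Let $P$ be a path from an input to an output $o$. Its gates that are not checkpoints contribute at most $1/8$ in total to the right side of (2). If $P$ has no checkpoint, then $d_\varphi(P)\le a_o\le T_o$ holds with positive probability, and we are done.

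Otherwise let $v$ and $u$ be its first and last checkpoint. Let $c_1,c_2,c_3$ be the delays of $P$ up to $v$, from $v$ to $u$, and after $u$. By (2), $\Pr[a_v<c_1]\le1/8+\eta\le p_v^0$, so $c_1\le Q_v^0(0)\le\Phi_v$. Lemma 7 then gives $c_1+c_2\le\Phi_u$.

By Lemma 4 and (5), $\Pr[a_u<\Phi_u]\le3/4+k^{-10}$. By (2), $\Pr[a_o<a_u+c_3]\le1/8$. So with positive probability $d_\varphi(P)\le\Phi_u+c_3\le a_o\le T_o$. □

*Proof of Theorem 1.* We claim that $\operatorname{Prob}[\varphi(v)<i]=O(Nx_{v,i}/\eta)$. The probability is zero if $x_{v,i}\le1/(8k)$. The bound is trivial if $x_{v,i}>\eta$, and Lemma 3 gives it in between. Hence the expected cost is at most $O(N/\eta)$ times (1). We have $N/\eta=O(kN\varepsilon\lambda)$, which is the stated ratio. Feasibility is Lemma 8. □

### 4.3 Sharpness of the guarantee

**Theorem 9.** *Assume the unique games conjecture. There is a constant $c>0$ such that, for every sufficiently large $k$, it is NP-hard to approximate $V_t$ optimization at depth at most $k$ within a factor $ck/\log k$. This holds for the cost and for the total power, even if $z=2$, $W\le k$, and all in-degrees and out-degrees are at most two.*

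We start from a constraint satisfaction problem with labels $\{0,\dots,q-1\}$, where $q\ge2$. Its constraints have the form $y'\ge y+\beta$, for variables $y,y'$ and $\beta\in\{0,1\}$. We call them *order constraints*.

A solution of the *basic semidefinite relaxation* has a vector $\mathbf v_{y,a}$ for each variable $y$ and label $a$. The vectors of each variable are orthogonal and sum to a common unit vector. For each constraint on $(y,y')$, the inner products $\langle\mathbf v_{y,a},\mathbf v_{y',a'}\rangle$ form a probability distribution on pairs of labels. We use the following case of Raghavendra's theorem.

**Theorem 10** (Raghavendra [17]). *Assume the unique games conjecture, and fix $q$. Suppose that some instance has a solution of the basic relaxation with average violation probability at most $\alpha$, while every labeling violates at least an $\alpha'$ fraction of its constraints. Then for every $0<\delta<(\alpha'-\alpha)/2$ it is NP-hard to distinguish weighted instances whose minimum violated fraction is at most $\alpha+\delta$ from those where it is at least $\alpha'-\delta$.*

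Inconsistent cycles are standard gap instances for equations; see, e.g., [13]. For order constraints, a cycle of logarithmic length suffices.

**Lemma 11.** *Let $R=\lceil16(\ln q+2)\rceil$. The unsatisfiable instance*

$$y_0\le y_1\le\dots\le y_{R-1},\qquad y_{R-1}+1\le y_0$$

*has a solution of the basic relaxation whose $R$ violation probabilities sum to at most $2/q$.*

*Proof.* Let $\omega=8/R^2$ and $X=\sum_{s\ge1}sZ_s$, where the $Z_s$ are independent Poisson variables with means $\omega/s^2$. For a constraint $y'\ge y+\beta$, take $y$ uniform and $y'=(y+\beta+X)\bmod q$. A violation requires $y+\beta+X\ge q$, which has probability at most

$$\frac1q\Big(\beta+\omega\sum_{s\ge1}\frac{\min\{s,q\}}{s^2}\Big)\le\frac{\beta+\omega(\ln q+2)}q.$$

The sum over the cycle is at most $3/(2q)$. It remains to realize these distributions by vectors.

Let $\theta$ range over the $q$ multiples of $2\pi/q$ in $(-\pi,\pi]$. The characteristic function of $X$ is

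$$\rho(\theta)=\exp\Big(\omega\sum_{s\ge1}\frac{e^{\mathrm is\theta}-1}{s^2}\Big).$$

We have

$$\sum_{s\ge1}\frac{1-\cos s\theta}{s^2}=\frac{\pi|\theta|}2-\frac{\theta^2}4\ge\frac{\pi|\theta|}4,\qquad\Big|\sum_{s\ge1}\frac{\sin s\theta}{s^2}\Big|\le(\ln q+2)|\theta|.$$

For the second bound, split the sum at $s=q$ and use that $\theta=0$ or $|\theta|\ge2\pi/q$.

The solutions of $\Lambda^R=e^{-\mathrm i\theta}$ are the corners of a regular $R$-gon, and one corner is $e^{-\mathrm i\theta/R}$. At angle $\alpha\le\pi/R$ from the nearest corner, the boundary has radius

$$\frac{\cos(\pi/R)}{\cos(\pi/R-\alpha)}\ge e^{-\alpha\tan(\pi/R)}\ge e^{-4\alpha/R}.$$

The angle between $\rho(\theta)$ and the nearest corner is at most $(\omega(\ln q+2)+1/R)|\theta|\le3|\theta|/(2R)$. In that direction the polygon therefore has radius at least $e^{-6|\theta|/R^2}$. Since $|\rho(\theta)|\le e^{-2\pi|\theta|/R^2}$, the polygon contains $\rho(\theta)$.

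So there is a random corner $\Lambda_\theta$ with mean $\rho(\theta)$, and $\Lambda_0=1$. Let $\mathbf v_{y_l,a}$ be the tuple of random variables $\big(\Lambda_\theta^le^{-\mathrm i\theta a}/q\big)_\theta$. We use the real part of the usual Hermitian inner product, so that

$$\langle\mathbf v_{y_l,a},\mathbf v_{y_{l'},a'}\rangle=\operatorname{Re}\frac1{q^2}\sum_\theta e^{\mathrm i\theta(a-a')}\,\mathbb E\Lambda_\theta^{l'-l}.$$

For $l'=l$ this is $1_{a=a'}/q$. For $l'=l+1$ it is $\Pr[a+X\equiv a']/q$, by Fourier inversion modulo $q$. For $(l,l')=(R-1,0)$ it is $\Pr[a+1+X\equiv a']/q$, because $\Lambda_\theta^{1-R}=e^{\mathrm i\theta}\Lambda_\theta$. Finally, $\sum_a\mathbf v_{y_l,a}$ is the unit vector supported on $\theta=0$, for every $l$. □

*Proof of Theorem 9.* Apply Theorem 10 to Lemma 11, round the weights, and replace them by multiplicities. We obtain instances with $m$ order constraints for which it is NP-hard to distinguish two cases:

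- (Yes) Some labeling violates at most $3m/(qR)$ constraints.
- (No) Every labeling violates at least $m/(2R)$ constraints.

Each constraint $y'\ge y+\beta$ has two *ports*: a tail, which belongs to $y$, and a head, which belongs to $y'$. As in [16], we connect the ports of each variable by an expander. We need a multigraph of maximum degree at most an absolute constant $d_0$ in which every set $S$ of at most half the vertices is left by at least $|S|$ edges. Such graphs can be built in polynomial time for every number of vertices; see [8].

*The circuit.* Let $H=8(2d_0+1)qR$. There is a vertex $(p,t)$ for every port $p$ and every $t=0,\dots,H$. Those with $t=0$ are the inputs. Those with $t=H$ are the outputs and have deadline $qH+q-1$. For each $t<H$ we add the following.

- An edge of fixed delay $q$ leads from $(p,t)$ to $(p',t+1)$ whenever $p'=p$ or $p'$ is an expander neighbor of $p$.
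- Each constraint, with tail $p$, head $p'$, and offset $\beta$, gets a *test gate*. Its entering edge comes from $(p,t)$, and an edge of delay 0 leads from it to $(p',t+1)$. If the test gate is slow, it has delay $q+\beta$ and power 0. If it is fast, it has delay 0 and power 1.

All other gates have power 0 at both levels, so cost and total power agree.

*Yes case.* In every stage, make the test gates of the violated constraints fast. By induction, the arrival time at $(p,t)$ is at most $qt$ plus the label of the variable of $p$. The assignment is feasible and costs at most $3Hm/(qR)$.

*No case.* Take a feasible assignment, and let $qt+f_t(p)$ be the arrival time at $(p,t)$. The integers $f_t(p)$ are nondecreasing in $t$ and lie in $\{0,\dots,q-1\}$. Let $r_t$ be the number of ports with $f_{t+1}(p)>f_t(p)$. Then $\sum_tr_t\le2mq$.

Fix $t<H$, and label each variable by a median of $f_t$ on its ports. If $f_t$ differs at the two ends of an expander edge, then the lower value increases in the next stage. So there are at most $d_0r_t$ such edges. Apply expansion to the ports above the median and to those below it. It follows that at most $2d_0r_t$ ports differ from the label of their variable.

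Hence, for all but $(2d_0+1)r_t$ constraints, both $f_t$ and $f_{t+1}$ agree with the labels at both ports. Such a constraint is satisfied if its test gate in this stage is slow. Therefore at least $m/(2R)-(2d_0+1)r_t$ test gates of this stage are fast. The total cost is at least

$$\frac{Hm}{2R}-2(2d_0+1)mq=\frac{Hm}{4R}.$$

The two cases differ by a factor $q/12$. All degrees are at most $d_0+2$. Binary trees of gates with zero delay and zero power reduce them to two and multiply the depth by a constant. The depth is then $O(H)=O(q\log q)$, and $W\le q+1$. Choosing $q$ as a small constant multiple of $k/\log k$ proves the theorem. □

## 5 VARIANTS

### 5.1 Arbitrary delays

The bound on $W$ limits the number of scales and the size of the relaxation. A very small timing tolerance removes it.

**Corollary 12.** *Let the delays be arbitrary nonnegative rationals, and let $W=\max_e(d(e,z)-d(e,1))>0$. In randomized polynomial time one can find an assignment that obeys the cost bound of Theorem 1 and exceeds no deadline by more than $W/k^{10}$.*

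*Proof.* For $k$ below a constant, use [7]. Otherwise divide all delays and deadlines by $W/k^{11}$ and round them down. Feasible assignments stay feasible. The new delay differences are at most $k^{11}+1\le2^{k^{1/5}}$, so Theorem 1 applies. Undoing the rounding adds less than $W/k^{11}$ for each of the at most $k$ edges of a path. □

### 5.2 Time-cost tradeoff

An instance of the discrete time-cost tradeoff problem becomes an instance of our problem if we turn each job into a gate and attach an input to each initial job. So Theorem 1, with its conditions on the delays, and Corollary 12 hold for projects of depth $k$ in which every job has at most $\Delta$ immediate predecessors.

## 6 CONCLUSIONS

Bounded fan-in changes the order of the best approximation ratio for $V_t$ optimization. For constant $\Delta\ge2$ and integer delays with a bound $W$ between $k$ and $2^{k^{1/5}}$, this ratio lies between $\Omega(k/\log k)$ and $O(k(\log\log k)^3/\log k)$. The lower bound assumes the unique games conjecture and, against randomized algorithms, $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

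Our result is asymptotic, and we do not claim an improvement at the logic depths of current designs. Unlike the algorithm of [7], ours needs an explicit additive delay model. It remains open to determine the power of $\log\log k$, and to decide whether a ratio $o(k)$ is possible with exact deadlines and no bound on $W$.
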